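# The m out of n Bootstrap of General M-Estimators with Functional Nuisance Parameters: Consistency from Sample Conditions and a Sharp Range for m

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider an M-estimator of a Banach-valued parameter, computed from i.i.d. data with a plug-in estimate of a functional nuisance parameter. The norming sequences are regularly varying, and the nuisance parameter is refitted on the distinct observations of each resample. We derive consistency of the $m$ out of $n$ bootstrap from conditions on the original sample alone.

Suppose that the criterion is normed by a sequence of index less than one, as in cube root problems. Then every $m\to\infty$ with $m=o(n)$ is valid, provided that the estimator has a tight limit law, near-maximizers are asymptotically unique, and the maximum of the normed criterion is bounded in probability uniformly over nuisance neighbourhoods. No entropy, moment, smoothness or Gaussian assumption is needed.

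For an arbitrary index, the hypotheses of the argmax theorem, with localization, tightness and equicontinuity conditions for the nuisance parameter, give consistency when $\limsup\log m/\log n<1$. This range is exact: every other sequence $m=o(n)$ fails for some asymptotically normal M-estimator satisfying these hypotheses. A polynomial maximal inequality with a drift condition restores the range $m=o(n)$.

**Keywords** M-estimation · Empirical process · $m$ out of $n$ bootstrap · Subsampling · Nuisance parameter · Nonstandard asymptotics

**AMS Subject Classification** Primary: 62G09 · 62G20. Secondary: 60F17 · 60E15

## 1 Introduction

Many semiparametric estimators are built in two steps. A nuisance function $h^0$ is first estimated by $\hat h_n$. The parameter of interest $\theta_0$ is then estimated by a maximizer $\theta_n$ of
$$\theta\mapsto \mathbb P_n\mathbf m_{\theta,\hat h_n}=\frac1n\sum_{i=1}^n\mathbf m_{\theta,\hat h_n}(X_i).$$
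For a non-smooth criterion, $r_n(\theta_n-\theta_0)$ typically converges to the maximizer of a random process; see Kim and Pollard (1990) and Delsol and Van Keilegom (2020). This law is seldom explicit, and Efron's bootstrap may fail to estimate it (Abrevaya and Huang 2005). A common remedy is to resample only $m=o(n)$ observations.

Without replacement, this remedy requires little more than a limit law (Politis and Romano 1994). With replacement, the same is true when $m^2/n\to0$, because the resample then has no ties with probability tending to one (Politis et al. 1999). For larger $m$, the general theorem of Bickel et al. (1997) assumes that ties have little effect on the statistic. Sums of real variables are treated by Arcones and Giné (1989) and del Barrio et al. (2009).

For M-estimators, the usual route is to repeat the empirical process analysis on the resample. Lee and Pun (2006), Lee (2012) and Lee and Yang (2020) do this for Gaussian limit processes, and Seijo and Sen (2011) for a change-point model. Cattaneo et al. (2020) and Hong and Li (2020) modify the bootstrap criterion instead. Cheng and Huang (2010), Tang and Westling (2024) and Lin and Han (2026) allow functional nuisance parameters, for asymptotically normal estimators.

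The closest work is Theorem 3.9 of Bouzebda, Elhattab and Ferfache (2022), hereafter BEF, whose conditions we quote in square brackets. It covers Banach-valued parameters and functional nuisance parameters. It requires a Gaussian limit process, a quadratic drift, uniform entropy and a strengthened Lindeberg condition. It also assumes, in [CB1]–[CB4], that the bootstrap estimator has the right rate and that the bootstrap process has the right finite-dimensional limits.

Our purpose is to deduce the behaviour of the bootstrap from that of the sample. Let the criterion be normed by $\alpha_n$, regularly varying of index $\kappa$. Thus $\kappa=2/3$ in cube root problems and $\kappa=1$ in regular ones. With the nuisance parameter refitted on the distinct resampled observations, we obtain the following.

1. If $\kappa<1$, all $m\to\infty$ with $m=o(n)$ are valid under a limit law, asymptotic uniqueness of near-maximizers and stochastic boundedness of the maximal criterion. The criterion process need not converge (Theorem 3.5(i)).
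2. For any $\kappa$, sample conditions of argmax type suffice when $m\le n^{1-\delta}$ for some $\delta>0$. With a maximal inequality and a drift condition they suffice for all $m=o(n)$ (Theorem 3.5(ii)).
3. Under the argmax conditions alone, the range $m\le n^{1-\delta}$ cannot be enlarged. Moreover, the first result is false for $\kappa=1$ (Theorem 3.7).

Unlike BEF, we assume regular variation of the normings, and we assume measurability rather than use outer probabilities.

Section 2 gives the notation, Section 3 the results and Section 4 some concluding remarks. The proofs are in Section 5. The Appendix treats the framework of BEF and an example with a stable limit process.

## 2 Notation

Let $X_1,X_2,\dots$ be i.i.d. with law $P$. Let $\Theta$ be a subset of a Banach space $(\mathcal B,\|\cdot\|)$, let $\mathcal H$ be a set, and let $\mathbf m_{\theta,h}$ be real measurable functions. All estimators, suprema and events below are assumed measurable. The letter $C$ denotes constants that may change from line to line.

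The sequences $r_n$ and $\alpha_n$ are positive, nondecreasing and regularly varying with positive indices. The index of $\alpha_n$ is $\kappa$. Put
$$\tilde{\mathbf m}_{\theta,h}=\mathbf m_{\theta,h}-\mathbf m_{\theta_0,h},\qquad \mathbb M_n(\theta,h)=\alpha_n\mathbb P_n\tilde{\mathbf m}_{\theta,h},\qquad \Theta_n(K)=\{\theta\in\Theta:r_n\|\theta-\theta_0\|\le K\}.$$
The estimators $\hat h_n$ and $\theta_n$ are functions of $X_1,\dots,X_n$, and
$$\mathbb M_n(\theta_n,\hat h_n)\ge\sup_{\theta\in\Theta}\mathbb M_n(\theta,\hat h_n)-o_P(1).\tag{1}$$

Throughout, $m=m_n\to\infty$ and $m/n\to0$. Let $W=(W_1,\dots,W_n)$ be multinomial with $m$ trials and equal cell probabilities, independent of the data. Put
$$\widehat{\mathbb P}_m=\frac1m\sum_{i=1}^nW_i\delta_{X_i},\qquad D_j=\{i:W_i\ge j\},\qquad N=|D_1|.$$
We show in (6) that $N/m\to1$ in probability.

The *reduced sample* is $(X_i)_{i\in D_1}$, listed in uniformly random order. Quantities computed from it carry a superscript $\circ$, as in $h^\circ$, $\theta^\circ$ and $\mathbb M^\circ$. Given $W$, it is an i.i.d. sample of size $N$, so asymptotic statements about the original sample apply to it. Reduction to distinct observations also appears in Alin et al. (2017) and, for a different statistic, in Su (2026). Here the bootstrap criterion keeps all its ties.

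For a function $f$, write
$$\mathbb M^\circ f=\frac{\alpha_N}N\sum_{i\in D_1}f(X_i),\qquad \mathbb M^*f=\frac{\alpha_N}N\sum_{i=1}^nW_if(X_i)=(1+o_P(1))\,\alpha_m\widehat{\mathbb P}_mf,$$
and let $\mathbb M^*(\theta,h)=\mathbb M^*\tilde{\mathbf m}_{\theta,h}$. Given a bootstrap nuisance estimator $h^*$, the bootstrap M-estimator is any $\theta^*\in\Theta$ with
$$\mathbb M^*(\theta^*,h^*)\ge\sup_{\theta\in\Theta}\mathbb M^*(\theta,h^*)-o_P(1).\tag{2}$$
Without a nuisance parameter, this is the ordinary $m$ out of $n$ bootstrap.

Fix a nonrandom centering $\mu(\theta,h)$, normally $P\tilde{\mathbf m}_{\theta,h}$. Put
$$\mathbb U_{n,k}(\theta,h)=\frac{\alpha_n}n\sum_{i=1}^k\{\tilde{\mathbf m}_{\theta,h}(X_i)-\mu(\theta,h)\},\qquad \mathbb U_n=\mathbb U_{n,n}.$$

The symbols $\Pr$, $o_P$ and $O_P$ refer to the joint law of the data and the resampling. Let $BL_1$ be the set of 1-Lipschitz maps $\mathcal B\to[-1,1]$, and $d_{BL}$ the associated distance between laws. We write $T_n\Rightarrow T$ i.p. if $d_{BL}(\mathcal L(T_n\mid X_1,\dots,X_n),\mathcal L(T))=o_P(1)$.

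## 3 Main Results

### 3.1 Consistency and Rates of Convergence

We use the following assumptions.

**(A1)** For each $R\ge1$ there are nonrandom sets $\mathcal H_1(R)\supset\mathcal H_2(R)\supset\cdots$, and
$$\lim_{R\to\infty}\limsup_n\Pr(\hat h_n\notin\mathcal H_n(R))=0.$$

**(A2)** For each $R$, $\ \sup_{\theta\in\Theta,\,h\in\mathcal H_n(R)}\mathbb M_n(\theta,h)=O_P(1)$.

**(A3)** For each $R$,
$$\lim_{K\to\infty}\limsup_n\Pr\Big(\sup_{\theta\notin\Theta_n(K),\,h\in\mathcal H_n(R)}\mathbb M_n(\theta,h)>-1/K\Big)=0.$$

**(AB1)** $\lim_{R\to\infty}\limsup_n\Pr(h^*\notin\mathcal H_N(R))=0$.

We distinguish three regimes. Only the second restricts $m$ further.

**(R1)** $\kappa<1$ and (A2) holds.

**(R2)** $\limsup_n\log m/\log n<1$.

**(R3)** We have $\mu(\theta,h)=P\tilde{\mathbf m}_{\theta,h}$ and $E\sup_{\Theta\times\mathcal H}|(\mathbb P_n-P)\tilde{\mathbf m}_{\theta,h}|\to0$. For each $R$ there are $\delta_0>0$, $\beta\in(0,1]$, $0\le a<b$ and $C\ge1$ such that, for large $n$,
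$$E\sup_{\Theta_n(t)\times\mathcal H_n(R)}|\mathbb U_{n,k}|\le C(k/n)^\beta t^a\qquad(1\le k\le n,\ 1\le t\le\delta_0r_n).\tag{3}$$
Moreover, for large $n$ and $h\in\mathcal H_n(R)$:

- $\alpha_n\mu(\theta,h)\le-(r_n\|\theta-\theta_0\|)^b/C$ when $C/r_n\le\|\theta-\theta_0\|\le\delta_0$;
- $\mu(\theta,h)\le-1/C$ when $\|\theta-\theta_0\|>\delta_0$.

**Remark 3.1**

(i) Assumption (A2) is one-sided. It bounds the gain over $\theta_0$, and not the fluctuations of the process.

(ii) Assumption (A3) is what the usual consistency and peeling arguments establish. The modulus used there may depend on $n$, as in Theorem 3.2.5 of van der Vaart and Wellner (1996).

(iii) Under (A1), both $h^*=h^\circ$ and $h^*=\hat h_n$ satisfy (AB1).

The first theorem controls the effect of ties on arbitrary classes of functions.

**Theorem 3.2**

(i) *Let $\kappa<1$. Let $\mathcal F_1\supset\mathcal F_2\supset\cdots$ be nonrandom classes containing $0$, with $\sup_{f\in\mathcal F_n}\alpha_n\mathbb P_nf=O_P(1)$. Then*
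$$\sup_{f\in\mathcal F_N}\frac{\mathbb M^*f-\mathbb M^\circ f}{1+|\mathbb M^\circ f|}=o_P(1).\tag{4}$$
*If $f^\circ\in\mathcal F_N$ depends only on the reduced sample, then the ratio at $f^\circ$ is also $o_P(1)$ in absolute value.*

(ii) *For every nonrandom class $\mathcal F$, real $t$ and integer $1\le L\le m$,*
$$\Pr\Big(\sup_{\mathcal F}\widehat{\mathbb P}_mf>t\Big)\le L\max_{k\in\{\lfloor m/L\rfloor,\lceil m/L\rceil\}}\Pr\Big(\sup_{\mathcal F}\mathbb P_kf>t\Big)+\frac{m^{L+1}}{(L+1)!\,n^L}.$$

**Theorem 3.3** *Assume (A1), (A3), (AB1) and one of (R1)–(R3). Then $r_n\|\theta_n-\theta_0\|=O_P(1)$ and $r_m\|\theta^*-\theta_0\|=O_P(1)$.*

### 3.2 Weak Convergence

Write $\mathcal K=\{\gamma\in\mathcal B:\|\gamma\|\le K\}$. The following assumptions are understood for all $K$, $R$ and $\epsilon>0$.

**(B1)** $r_n(\theta_n-\theta_0)\Rightarrow\gamma_0$ for a tight $\gamma_0$, and
$$\lim_{\eta\downarrow0}\limsup_n\Pr\Big(\sup_{r_n\|\theta-\theta_n\|>\epsilon}\mathbb M_n(\theta,\hat h_n)\ge\mathbb M_n(\theta_n,\hat h_n)-\eta\Big)=0.$$

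**(B2)** For large $n$, the functions $\tilde{\mathbf m}_{\theta,h}-\mu(\theta,h)$ with $\theta\in\Theta_n(K)$ and $h\in\mathcal H_n(R)\cup\{h^0\}$ have a finite envelope, and
$$\sup_{\Theta_n(K)\times\mathcal H_n(R)}|\mathbb U_n(\theta,h)-\mathbb U_n(\theta,h^0)|=o_P(1).$$

**(B3)** The point $\theta_0$ is interior to $\Theta$, the process $\gamma\mapsto\mathbb U_n(\theta_0+\gamma/r_n,h^0)$ is asymptotically tight in $\ell^\infty(\mathcal K)$, and $\sup_{\Theta_n(K)}\alpha_n|\mu(\theta,\hat h_n)|=O_P(1)$.

**(BB1)** $\sup_{\Theta_N(K)}\alpha_N|\mu(\theta,h^*)-\mu(\theta,h^\circ)|=o_P(1)$.

**Remark 3.4**

(i) By Lemma 5.4, under (A1) and (A3), assumption (B1) follows from the usual hypothesis of the argmax theorem:

> **(B1′)** The point $\theta_0$ is interior to $\Theta$, and $\mathbb M_n(\theta_0+\cdot/r_n,\hat h_n)\Rightarrow\mathbb Z$ in every $\ell^\infty(\mathcal K)$, with a tight limit. There is a tight $\gamma_0$ such that, almost surely, $\mathbb Z(\gamma_0)>\sup\{\mathbb Z(\gamma):\gamma\in\mathcal K,\ \|\gamma-\gamma_0\|\ge\epsilon\}$ for all $K$ and $\epsilon$.

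(ii) Without a nuisance parameter one may take $\mu=0$. For a criterion that is locally bounded in $\theta$, (A3) and (B1′) then imply (B1)–(B3). Integrability is not required.

(iii) Assumption (BB1) is trivial for $h^*=h^\circ$, even when estimating $h^0$ changes the limit law. It also follows from (A1) and (AB1) when
$$\sup_{\Theta_n(K)\times\mathcal H_n(R)}\alpha_n|\mu(\theta,h)-\mu(\theta,h^0)|\to0.$$
In that case one may keep $h^*=\hat h_n$.

We can now state the main result.

**Theorem 3.5** *Assume (A1), (B1) and one of the following.*

(i) *(R1) holds and $h^*=h^\circ$.*

(ii) *(A3), (B2), (B3) and one of (R1)–(R3) hold, and $h^*$ is $h^\circ$ or any other estimator satisfying (AB1) and (BB1).*

*Then $r_m\|\theta^*-\theta^\circ\|=o_P(1)$ and*
$$r_m(\theta^*-\theta_n)\Rightarrow\gamma_0\quad\text{i.p.}\tag{5}$$

**Remark 3.6** For $h^*=h^\circ$, nothing is assumed about the bootstrap except its definition (2). For other choices of $h^*$, some condition is unavoidable. Let $\mathbf m_{\theta,h}(x)=\theta(x+h)-\theta^2/2$ with $X$ standard normal, and let $\hat h_n$ be the indicator that the sample has a tie. Then $\hat h_n=0$ almost surely. Refitting it on the resample with its ties fails unless $m^2/n\to0$.

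**Theorem 3.7** *Suppose that $\limsup_n\log m/\log n=1$. There is a model, depending on $(m_n)$, with the following properties.*

- *The parameter is real, there is no nuisance parameter, and the criterion is bounded and continuous.*
- *Assumptions (A1)–(A3), (B1′), (B2) and (B3) hold with $r_n=\sqrt n$, $\alpha_n=n$ and $\gamma_0\sim N(0,1)$.*
- *The convergence (5) fails for every $\theta^*$ satisfying (2).*

*Consequently, for $h^*=h^\circ$, (5) holds in every model satisfying (A1), (A3) and (B1)–(B3) if and only if (R2) holds.*

**Remark 3.8** This model satisfies (A2) and (B1), so $\kappa<1$ cannot be relaxed to $\kappa\le1$ in Theorem 3.5(i). Subsampling is consistent in this model by the theorem of Politis and Romano (1994).

### 3.3 Choice of m

The next result covers any data-driven choice of $m$ within a prescribed range.

**Theorem 3.9** *Let $\underline m_n\le\overline m_n$, with $\underline m_n\to\infty$ and $\overline m_n\log n/n\to0$. Suppose that (2) and the hypotheses of Theorem 3.5 hold along every sequence $m\in[\underline m_n,\overline m_n]$. Suppose also that $\theta^*$ depends only on the reduced sample and its multiplicities. Then*
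$$\max_{\underline m_n\le m\le\overline m_n}d_{BL}\big(\mathcal L(r_m(\theta^*-\theta_n)\mid X_1,\dots,X_n),\mathcal L(\gamma_0)\big)\to0$$
*in probability. The convergence is almost sure if $r_{\overline m_n}\|\theta_n-\theta_0\|\to0$ almost surely.*

## 4 Concluding Remarks

The role of $\kappa$ has a simple explanation. A sample of size $k$ can raise the unnormalized criterion by an amount of order $k/\alpha_k$. If $\kappa<1$, this grows polynomially, so the $o(m)$ repeated draws cannot compete with the distinct ones. If $\kappa=1$, a single heavily repeated observation can compete, and multiplicities stay bounded exactly under (R2).

The results are pointwise in $P$ and give no rate of approximation. Limit processes that are maximal on a whole interval are excluded by (B1).

## 5 Mathematical Developments

Put $N_j=|D_j|$ and $\lambda=m/n$. Then $EN_j\le n\binom mjn^{-j}\le m\lambda^{j-1}/j!$. For $\beta\in(0,1]$, Jensen's inequality gives $E\sum_{j\ge2}(N_j/m)^\beta\le C\lambda^\beta$. Since $m-N=\sum_{j\ge2}N_j$, we obtain
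$$N/m=1+o_P(1),\qquad \rho_\beta:=\sum_{j\ge2}(N_j/N)^\beta=o_P(1).\tag{6}$$

We use the level-set decomposition familiar from multiplier inequalities (van der Vaart and Wellner 1996, Lemma 2.9.1):
$$\mathbb M^*f-\mathbb M^\circ f=\frac{\alpha_N}N\sum_{j\ge2}\sum_{i\in D_j}f(X_i).\tag{7}$$
Let $\mathbb V(\theta,h)$ denote (7) for $f=\tilde{\mathbf m}_{\theta,h}-\mu(\theta,h)$. Then
$$\mathbb M^*=\mathbb U^\circ+\mathbb V+(m/N)\,\alpha_N\mu.\tag{8}$$
Given $W$, the $j$th term of $\mathbb V$ is distributed as $\mathbb U_{N,N_j}$.

We also use two bounds of Hoeffding (1948, 1963) for a U-statistic $U$ of order $s$ based on $n$ observations. If the kernel takes values in $[0,1]$, then $\operatorname{Var}U\le s/(4n)$. If it takes values in $[-1,1]$, then
$$\Pr(|U-EU|>\epsilon)\le2\exp(-\lfloor n/s\rfloor\epsilon^2/2).\tag{9}$$
A convex combination of U-statistics of orders at most $s$ is a U-statistic of order $s$, with the same bounds on its kernel.

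For $x\in\mathbb R^n$ and $A\subset[n]=\{1,\dots,n\}$, put
$$x(A)=\sum_{i\in A}x_i,\qquad \bar x=x([n]),\qquad \sigma(x)=1+|\bar x|+|x|_2,$$
where $|\cdot|_2$ is the Euclidean norm. If $A$ is a uniform subset of size $s$, then
$$Ex(A)=(s/n)\bar x,\qquad \operatorname{Var}x(A)\le(s/n)|x|_2^2.\tag{10}$$

The next lemma turns stochastic boundedness into a polynomial bound. Its amplification step is in the spirit of Hoffmann-Jørgensen (1974) and Bollobás and Thomason (1987).

**Lemma 5.1** *Under the assumptions of Theorem 3.2(i), let $c_n=n/\alpha_n$ and $x_f=(f(X_i)/c_n)_{i\le n}$. Then:*

(i) $Q_n:=\sup_{f\in\mathcal F_n}(|x_f|_2+2\bar x_f)=O_P(1)$.

(ii) *There are $C$ and $\beta\in(0,1]$ such that $\Xi_{n,k}:=\sup_{f\in\mathcal F_n}x_f([k])/\sigma(x_f)$ satisfies*
$$E\min(1,\Xi_{n,k})\le C(k/n)^\beta,\qquad 1\le k\le n.$$

**Proof of Lemma 5.1** Put $\Phi(A)=\sup_{f\in\mathcal F_n}x_f(A)$, and fix $0<\beta_0<\min(1-\kappa,1/2)$. Potter's bounds for regularly varying sequences give $c_s/c_n\le C(s/n)^{\beta_0}$ for all large $s\le n$. Also $\mathcal F_n\subset\mathcal F_s$. Hence, for each $\zeta>0$, there are $K$ and $s_0$ such that
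$$\Pr\big(\Phi(A)>K(|A|/n)^{\beta_0}\big)\le\zeta\quad\text{for all nonrandom }A\subset[n]\text{ with }|A|\ge s_0.\tag{11}$$

(i) Let $\varepsilon_i$ be independent random signs, independent of the data, and let $A=\{i:\varepsilon_i=1\}$. By (11), $\Phi(A)=O_P(1)$. By Markov's inequality, the event
$$\{\Pr(\Phi(A)>K\mid X_1,\dots,X_n)<3/32\}$$
has probability arbitrarily close to one when $K$ and $n$ are large.

For fixed $x$ we have $E(\sum\varepsilon_ix_i)^4\le3|x|_2^4$. The Paley–Zygmund inequality and symmetry therefore give $\Pr(\sum\varepsilon_ix_i\ge|x|_2/2)\ge3/32$. On the event above, each $x=x_f$ thus admits signs for which
$$K\ge x(A)=\tfrac12\Big(\bar x+\sum\varepsilon_ix_i\Big)\ge\tfrac12\bar x+\tfrac14|x|_2.$$
So $0\le Q_n\le4K$ on that event.

(ii) Take $K$ and $s_0$ from (11) with $\zeta=1/16$. Put
$$\tau=\sqrt{k/n},\qquad q=\lfloor1/\tau\rfloor,\qquad u=K\tau^{\beta_0},\qquad t=2u+4\sqrt\tau.$$
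By enlarging $C$, we may suppose $\tau$ so small that $\tau\le1/2$, $q\ge s_0$ and $s_0^2/n\le1/16$.

Let $B_1,\dots,B_q$ be independent uniform $k$-subsets of $[n]$, independent of the data, and let $A$ be their union. Then $|A|\le qk\le\tau n$, and $A$ is uniform given its size. Choosing a random point in each of $B_1,\dots,B_{s_0}$ gives i.i.d. uniform points, so $\Pr(|A|<s_0)\le s_0^2/n$. Hence
$$\pi=\Pr(\Phi(A)>u\mid X_1,\dots,X_n)$$
has mean at most $1/8$. It is a U-statistic of order $qk$, so its variance is at most $\tau/4$. Consequently $\Pr(\pi>1/4)\le16\tau$.

Now fix data with $\pi\le1/4$. Call a $k$-set $B$ *bad* if $x(B)>t\sigma(x)$ for some $x=x_f$. Let $p$ be the probability that $B_1$ is bad.

Condition on a bad $B_l$, choose a witness $x$ for it, and let $y=x\mathbf 1_{B_l^c}$. Let $A_l$ be the union of the other blocks, so that $x(A)=x(B_l)+y(A_l)$. Given its size $s\le\tau n$, the set $A_l$ is uniform. By (10), $y(A_l)$ has mean $(s/n)(\bar x-x(B_l))$ and variance at most $\tau|x|_2^2$. By Chebyshev's inequality, with conditional probability at least $3/4$,
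$$x(A)\ge(1-\tau)x(B_l)-\tau|\bar x|-2\sqrt\tau\,|x|_2>(t/2-2\sqrt\tau)\sigma(x)\ge u.$$

The number $S$ of bad blocks is binomial with parameters $q$ and $p$. Summing over $l$ and using the Cauchy–Schwarz inequality,
$$\tfrac34qp\le E\big[S\,\mathbf 1\{\Phi(A)>u\}\big]\le\sqrt{\pi ES^2}\le\tfrac12\sqrt{qp+q^2p^2}.$$
This forces $qp\le4/5$, so $p\le2\tau$.

Averaging over the data and using exchangeability gives $\Pr(\Xi_{n,k}>t)\le18\tau$. Therefore $E\min(1,\Xi_{n,k})\le t+18\tau\le C\tau^{\beta_0}$, and we take $\beta=\beta_0/2$. □

**Proof of Theorem 3.2** (i) Use the notation of Lemma 5.1 for the reduced sample. Then $\bar x_f=\mathbb M^\circ f$ and
$$\sigma(x_f)\le(3+Q^\circ)(1+|\mathbb M^\circ f|),\qquad Q^\circ=O_P(1).\tag{12}$$
Given $W$, the variable $\sup_fx_f(D_j)/\sigma(x_f)$ is distributed as $\Xi_{N,N_j}$. By (7) and the subadditivity of $\min(1,\cdot)$,
$$E\Big[\min\Big(1,\sup_{f\in\mathcal F_N}\frac{\mathbb M^*f-\mathbb M^\circ f}{\sigma(x_f)}\Big)\Bigm|W\Big]\le C\rho_\beta.$$
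Together with (6) and (12), this proves (4).

Next condition on the reduced sample and on the sizes $N_j$. Then $f^\circ$ is fixed, and the positions of $D_j$ in the reduced sample form a uniform subset of size $N_j$. By (7) and (10), the conditional mean of $|\mathbb M^*f^\circ-\mathbb M^\circ f^\circ|$ is at most $\rho_{1/2}\,\sigma(x_{f^\circ})$. Apply (6) and (12) again.

(ii) We have
$$\Pr\Big(\max_iW_i>L\Big)\le EN_{L+1}\le\frac{m^{L+1}}{(L+1)!\,n^L}.\tag{13}$$
Suppose that $\max_iW_i\le L$. Sort the $m$ drawn indices and deal them cyclically into $L$ groups. Equal indices are adjacent, so no group contains an index twice. Given $W$, each group is therefore an i.i.d. sample of size $\lfloor m/L\rfloor$ or $\lceil m/L\rceil$.

The measure $\widehat{\mathbb P}_m$ is a convex combination of the empirical measures of the groups. If its supremum exceeds $t$, so does that of some group, and a union bound concludes the proof. Splitting into independent groups is used for concentration bounds by Hoeffding (1963) and Janson (2004). □

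**Proof of Theorem 3.3** By (1), $\mathbb M_n(\theta_n,\hat h_n)\ge-o_P(1)$, so (A1) and (A3) give the first assertion. Likewise $\mathbb M^*(\theta^*,h^*)\ge-o_P(1)$. By (AB1), it suffices to fix $R$ and show the following: with probability arbitrarily close to one, $\mathbb M^*$ is below a negative constant outside a ball of radius $O(1/r_m)$ about $\theta_0$, uniformly in $h\in\mathcal H_N(R)$.

*Under (R1).* Apply (4) to $\mathcal F_n=\{0\}\cup\{\tilde{\mathbf m}_{\theta,h}:\theta\in\Theta,\ h\in\mathcal H_n(R)\}$. This gives
$$\mathbb M^*\le\mathbb M^\circ+\epsilon_n(1+|\mathbb M^\circ|)\quad\text{on }\Theta\times\mathcal H_N(R),\qquad 0\le\epsilon_n=o_P(1).\tag{14}$$
With probability tending to one, $\mathbb M^*\le-1/(2K)$ wherever $\mathbb M^\circ\le-1/K$. Now use (A3).

*Under (R2).* Choose a fixed $L$ for which (13) tends to zero. Put $k_-=\lfloor m/L\rfloor$ and $k_+=\lceil m/L\rceil$. Apply Theorem 3.2(ii) with
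$$\mathcal F=\{\tilde{\mathbf m}_{\theta,h}:\theta\notin\Theta_{k_-}(K),\ h\in\mathcal H_{k_+}(R)\},\qquad t=-1/(K\alpha_m).$$
By monotonicity and (A3), the bound tends to zero as $n\to\infty$ and then $K\to\infty$. It remains to note that $r_m/r_{k_-}=O(1)$, and that $\mathcal H_N(R)\subset\mathcal H_{k_+}(R)$ when $\max_iW_i\le L$.

*Under (R3).* Condition on $W$ with $N$ large and $\rho_\beta\le1$. By (3), the mean of $\sup_{\Theta_N(t)\times\mathcal H_N(R)}|\mathbb U^\circ+\mathbb V|$ is at most $2Ct^a$. For $2^l\ge C$, consider the shell
$$2^l<r_N\|\theta-\theta_0\|\le\min(2^{l+1},\delta_0r_N).$$
By (8), $m\ge N$ and Markov's inequality, $\mathbb M^*$ exceeds $-2^{lb}/(2C)$ on this shell with probability at most $4C^22^{(l+1)a-lb}$. These bounds are summable in $l$.

For the remaining region, Jensen's inequality and the first condition of (R3) give $E\sup|(\mathbb P_1-P)\tilde{\mathbf m}_{\theta,h}|<\infty$. Hence $E[\sup|\mathbb V|/\alpha_N\mid W]\le C\rho_1$. Also $\sup|\mathbb U^\circ|/\alpha_N=o_P(1)$. Thus $\mathbb M^*\le\alpha_N(-1/C+o_P(1))$ uniformly on $\|\theta-\theta_0\|>\delta_0$. □

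The last argument, with $\mathbb V$ omitted, also shows that (R3) implies (A3).

The following is a version of the inequality of Montgomery-Smith (1993). We include a proof because the classes need not be separable.

**Lemma 5.2** *Let $\mathcal G$ be a class with a finite envelope, let $S_k=\sum_{i\le k}\delta_{X_i}$, and write $\|S\|=\sup_{\mathcal G}|Sg|$. If $\Pr(\|S_n\|>t)\le\zeta<1/6$, then $\Pr(\|S_k\|>20t)\le2\zeta$ for all $k\le n$.*

**Proof of Lemma 5.2** Let $S_k'$ be an independent copy of $S_k$. Since $S_k'+(S_n-S_k)$ has the law of $S_n$, we have $\Pr(\|S_k-S_k'\|>2t)\le2\zeta$. By Fubini's theorem there are nonrandom $z_k$ with $\Pr(\|S_k-z_k\|>2t)\le2\zeta$. We may take $z_0=z_n=0$.

As $6\zeta<1$, we get $\|z_{j+k}-z_j-z_k\|\le6t$ for $j+k\le n$. Let $M=\max_k\|z_k\|$. If $2k\le n$, then $\|z_k\|\le M/2+3t$. Otherwise $\|z_k\|\le\|z_{n-k}\|+6t\le M/2+9t$. Hence $M\le18t$. □

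**Lemma 5.3** *Under (A1), (B2), (B3) and one of (R1)–(R3), we have $\sup_{\Theta_N(K)\times\mathcal H_N(R)}|\mathbb V|=o_P(1)$ for all $K$ and $R$.*

**Proof of Lemma 5.3** Under (R1), apply (4) to the classes consisting of $0$ and the functions $\pm(\tilde{\mathbf m}_{\theta,h}-\mu(\theta,h))$ with $(\theta,h)\in\Theta_n(K)\times\mathcal H_n(R)$. These classes decrease, and $\sup|\mathbb U_n|=O_P(1)$ on them by (B2) and (B3).

Under (R3), the conditional mean of the supremum given $W$ is at most $CK^a\rho_\beta$, for $K\ge1$ and large $N$.

Under (R2), with probability tending to one, $\mathbb V$ has at most $L$ terms, by (13). It therefore suffices to show that
$$\sup_{\Theta_n(K)\times\mathcal H_n(R)}|\mathbb U_{n,k}|=o_P(1)\quad\text{whenever }k=k_n=o(n).$$
By (B2) and Lemma 5.2, we need only consider $h=h^0$.

By asymptotic tightness, $\mathcal K$ has a finite partition on whose cells the oscillation of $\mathbb U_n(\theta_0+\cdot/r_n,h^0)$ is arbitrarily small, with probability arbitrarily close to one for large $n$ (van der Vaart and Wellner 1996, Theorem 1.5.6). Lemma 5.2 transfers this property to $\mathbb U_{n,k}$.

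It remains to treat a fixed $\gamma$. Let $\chi_n$ be the characteristic function of one summand. By tightness, $|\chi_n^n-1|\le1/2$ on a fixed neighbourhood of zero. By continuity, $\chi_n=\exp(n^{-1}\operatorname{Log}\chi_n^n)$ there. Hence $\chi_n^k\to1$ on that neighbourhood, and the partial sum tends to zero in probability. □

**Lemma 5.4** *Assumptions (A1), (A3) and (B1′) imply (B1).*

**Proof of Lemma 5.4** This is the standard argmax argument. Let $Z_n=\mathbb M_n(\theta_0+\cdot/r_n,\hat h_n)$ and $\gamma_n=r_n(\theta_n-\theta_0)$. Given $\zeta>0$, choose $K$ such that $\Pr(\gamma_0\notin\mathcal K)\le\zeta$ and, for large $n$, $Z_n\le-1/K$ outside $\mathcal K$ with probability at least $1-\zeta$. The functional
$$\Psi(z)=\sup_{\mathcal K}z-\sup\{\min(z(\gamma),z(\gamma')):\gamma,\gamma'\in\mathcal K,\ \|\gamma-\gamma'\|\ge\epsilon\}$$
is continuous on $\ell^\infty(\mathcal K)$, and $\Psi(\mathbb Z)>0$ when $\gamma_0\in\mathcal K$.

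For $\eta<1/(4K)$, the probability in (B1) is at most $\Pr(\Psi(Z_n)\le3\eta)+\zeta+o(1)$. By the portmanteau theorem, the double limit in (B1) is at most $2\zeta$. Similarly, for closed $F\subset\mathcal B$,
$$\limsup_n\Pr(\gamma_n\in F)\le\Pr\Big(\sup_{F\cap\mathcal K}\mathbb Z\ge\sup_{\mathcal K}\mathbb Z\Big)+\zeta\le\Pr(\gamma_0\in F)+2\zeta.\qquad\square$$

**Proof of Theorem 3.5** Put $z^*=\mathbb M^\circ(\theta^*,h^\circ)$ and $z^\circ=\mathbb M^\circ(\theta^\circ,h^\circ)$. We first show that
$$z^*\ge z^\circ-o_P(1).\tag{15}$$
We may work on the event $h^\circ,h^*\in\mathcal H_N(R)$ and let $R\to\infty$ afterwards.

(i) By (1) and (A2), $z^\circ=O_P(1)$. Apply the second assertion of Theorem 3.2(i) to $f^\circ=\tilde{\mathbf m}_{\theta^\circ,h^\circ}\mathbf 1\{h^\circ\in\mathcal H_N(R)\}$. It gives $\mathbb M^*(\theta^\circ,h^\circ)=z^\circ+o_P(1)$. By (14) and (2),
$$z^*+\epsilon_n(1+|z^*|)\ge\mathbb M^*(\theta^*,h^\circ)\ge z^\circ-o_P(1).$$
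Thus $d=(z^\circ-z^*)_+$ satisfies $d\le\epsilon_n(1+|z^\circ|+d)+o_P(1)$, which proves (15).

(ii) By (8),
$$\begin{aligned}\mathbb M^*(\theta,h^*)-\mathbb M^\circ(\theta,h^\circ)={}&\mathbb V(\theta,h^*)+\{\mathbb U^\circ(\theta,h^*)-\mathbb U^\circ(\theta,h^\circ)\}\\&+\frac mN\alpha_N\{\mu(\theta,h^*)-\mu(\theta,h^\circ)\}+\Big(\frac mN-1\Big)\alpha_N\mu(\theta,h^\circ).\end{aligned}$$
The four terms are $o_P(1)$ uniformly on $\Theta_N(K)$, by Lemma 5.3, (B2), (BB1), and (B3) with (6), respectively. By Theorem 3.3, both $\theta^*$ and $\theta^\circ$ lie in $\Theta_N(K)$ with probability close to one when $K$ is large. Hence (2) gives (15).

In both cases, (15) and (B1) for the reduced sample give $r_N\|\theta^*-\theta^\circ\|=o_P(1)$. By regular variation, $r_m/r_N=1+o_P(1)$ and $r_m/r_n\to0$. This proves the first assertion, and also
$$r_m(\theta^*-\theta_n)=\gamma^\circ+o_P(1),\qquad \gamma^\circ:=r_N(\theta^\circ-\theta_0)\Rightarrow\gamma_0.\tag{16}$$

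We finish with the argument of Politis and Romano (1994). For $\phi\in BL_1$, the variable $E[\phi(\gamma^\circ)\mid X_1,\dots,X_n]$ is a convex combination of U-statistics of orders at most $m$. By (9), it converges in probability to $E\phi(\gamma_0)$.

To obtain uniformity in $\phi$, let $\Lambda_0=\mathcal L(\gamma_0)$ and choose a compact $F$ with $\Lambda_0(F^c)\le\epsilon$. Choose $\phi_1,\dots,\phi_J\in BL_1$ whose restrictions to $F$ form an $\epsilon$-net, and put $\phi_0=\min(1,\operatorname{dist}(\cdot,F))$. Every $\phi\in BL_1$ satisfies $|\phi-\phi_j|\le\epsilon+2\phi_0$ for some $j\ge1$. Hence every law $\Lambda$ satisfies
$$d_{BL}(\Lambda,\Lambda_0)\le3\max_{0\le j\le J}|(\Lambda-\Lambda_0)\phi_j|+6\epsilon.\tag{17}$$
So $\gamma^\circ\Rightarrow\gamma_0$ i.p., and (16) gives (5). □

**Proof of Theorem 3.7** *The model.* Mallows (1968) proved that $\Pr(\max_iW_i<L)\le\prod_i\Pr(W_i<L)$. The product is at most $\exp(-n\Pr(W_1=L))$. Along a subsequence with $\log m/\log n\to1$, we have, for each fixed $L$,
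$$n\Pr(W_1=L)\sim\frac{m^L}{L!\,n^{L-1}}\to\infty.$$
Choose $n_1<n_2<\cdots$ such that $m_{n_l}\ge16$ is strictly increasing and $\Pr(\max_iW_i<l^2)\le1/l$ at $n=n_l$. Choose a continuous nondecreasing $\omega:[0,1/2]\to[0,1/12]$ with $\omega(0)=0$ and $\omega(m_{n_l}^{-1/2})=1/(12l)$.

Let $X=(Y,U)$, where $Y$ is a random sign and $U$ is independent of $Y$ and uniform on the circle $\mathbb R/\mathbb Z$. Let $d$ be the distance on the circle. For $\theta\in\Theta=[-1/2,1/2]$, put
$$\mathbf m_\theta(y,u)=\theta y-\frac{\theta^2}2+g_\theta(u),\qquad g_\theta(u)=\begin{cases}\omega(\theta)\big(1-\theta^{-12}d(u,1/\theta)\big)_+,&\theta>0,\\0,&\theta\le0.\end{cases}$$
This criterion is bounded and continuous. Since $P\mathbf m_\theta\le-\theta^2/2+\theta^{12}/12$, the unique population maximizer is $\theta_0=0$.

*The sample.* With probability $1-O(n^{-2/5})$, all distances $d(U_i,U_j)$, $i\ne j$, exceed $2n^{-12/5}$. On this event, $\sum_ig_\theta(U_i)\le\omega(n^{-1/5})$ for all $\theta\le n^{-1/5}$.

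The Kolmogorov statistic is $O_P(n^{-1/2})$. So, with probability tending to one, every arc of length $v$ contains at most $nv+n^{3/5}$ points. Then, for $\theta>n^{-1/5}$,
$$\sum_ig_\theta(U_i)\le(2n\theta^{12}+n\theta^2)/12\le n\theta^2/4.$$

Let $\xi_n=n^{-1/2}\sum_iY_i$. We have shown that
$$\mathbb M_n(\gamma/\sqrt n)=\gamma\xi_n-\gamma^2/2+o_P(1)$$
uniformly on bounded sets, and that $\mathbb M_n(\gamma/\sqrt n)\le\gamma\xi_n-\gamma^2/4+o_P(1)$ uniformly in $\gamma$. The stated assumptions follow, with $\mu=0$ and $\gamma_0\sim N(0,1)$.

*The bootstrap.* Let $\xi^*=m^{-1/2}\sum_iW_iY_i$, so that $E(\xi^*)^2\le2$. For $\theta\le0$ we have $m\widehat{\mathbb P}_m\mathbf m_\theta\le(\xi^*)^2/2$.

As $\theta$ runs over $[m^{-1/2},2m^{-1/2}]$, the point $1/\theta$ covers the circle. Choose $\theta$ in this interval so that $1/\theta$ coincides with a most often repeated $U_i$. Then
$$m\widehat{\mathbb P}_m\mathbf m_\theta\ge-2|\xi^*|-2+\omega(m^{-1/2})\max_iW_i.$$
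Along $(n_l)$, the right side tends to infinity in probability, so (2) gives $\Pr(\theta^*>0)\to1$. Since $\sqrt m\,\theta_n=o_P(1)$, we get $\Pr(\sqrt m(\theta^*-\theta_n)<-1)\to0$ along $(n_l)$. This contradicts (5).

The final equivalence follows from Lemma 5.4 and Theorem 3.5(ii). □

**Proof of Theorem 3.9** Fix $\phi\in BL_1$ and put $G_{n,m}=E[\phi(r_m(\theta^*-\theta_0))\mid X_1,\dots,X_n]$. Since (16) holds along every admissible sequence, $\max_m|EG_{n,m}-E\phi(\gamma_0)|\to0$.

Given $N$ and the ordered multiplicities, the indices of the reduced sample form a uniform tuple of distinct elements of $[n]$. Hence $G_{n,m}$ is a U-statistic of order $m$. By (9),
$$\Pr\Big(\max_m|G_{n,m}-EG_{n,m}|>\epsilon\Big)\le2n\exp(-\lfloor n/\overline m_n\rfloor\epsilon^2/2),$$
which is summable in $n$. The Borel–Cantelli lemma and (17) give almost sure uniform convergence for the root centered at $\theta_0$. Centering at $\theta_n$ changes the distance by at most $r_{\overline m_n}\|\theta_n-\theta_0\|$, which is $o_P(1)$. □

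## 6 Appendix: Applications

### 6.1 The Gaussian Framework of BEF

Assume the sample conditions [A1]–[A4], [B1]–[B3], [C1]–[C3] and [C7] of BEF, together with their standing envelope assumption. We read them as follows.

- The Glivenko–Cantelli property holds in mean, as it does under the sufficient conditions they cite.
- The numerator of [C3] is a difference, as in the proof of their Lemma 6.1.
- In [B3], $\psi_1(u)=u$ and $\psi_2(u)=u^\nu/\ell(1/u)$, and the linear coefficient is $O_P(r_n/\alpha_n)$, where $\alpha_n\sim r_n^\nu\ell(r_n)$ and $\nu>1$. This is the case treated in their proof.

Let $r_n$ be as in Section 2, and let their nuisance rate $v_n$ be nondecreasing. We may choose $\alpha_n$ so that $\alpha_n/r_n$ is nondecreasing.

For small $c,\delta_0>0$, let $\mathcal H_n(R)$ consist of those $h$ with $d_{\mathcal H}(h,h^0)\le R/v_n$ and
$$-R(r_nu/\alpha_n+u^2)\le P\tilde{\mathbf m}_{\theta,h}\le Rr_nu/\alpha_n-c\,\psi_2(u)\quad\text{whenever }u=\|\theta-\theta_0\|\le\delta_0.$$
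These sets decrease in $n$, and [B1], [B3] and [C7] give (A1).

Condition [B2], applied at sample size $k$, bounds the left side of (3) by
$$C\frac{\alpha_n}n\sqrt k\,\varphi(t/r_n)\le C(k/n)^{1/2}t^a$$
for some $0\le a<\nu$. Potter's bounds give the local drift condition of (R3) for any $b\in(\max(a,1),\nu)$. Conditions [A3] and [A4] give the global one. Thus (R3) and (A3) hold.

Since $\alpha_n=O(r_n^2)$ by [C1], the drift $\alpha_n\mu$ is bounded on $\Theta_n(K)\times(\mathcal H_n(R)\cup\{h^0\})$. The denominator of [C3] is therefore $O_P(1/\alpha_n)$ uniformly, which gives (B2).

What remains is (B1′) and the tightness in (B3). These are the sample statements on which their Theorem 3.9(i) rests. Whenever they hold, Theorem 3.5(ii) applies to the estimators (1) and (2) for all $m\to\infty$ with $m=o(n)$. For $h^*=h^\circ$, none of [BB1]–[BB3] or [CB1]–[CB4] is needed, nor is the strengthening of the Lindeberg condition in [C4]. For any other $h^*$, they are replaced by (AB1) and (BB1), which concern the nuisance estimator alone.

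### 6.2 A Threshold Model with Missing Heavy-Tailed Responses

Let $T$ be uniform on $[-1,1]$ and let $Y=-T+\varepsilon$. The response is observed when $\Delta=1$, where $\Pr(\Delta=1\mid T)=1/h^0(T)$. The error is independent of $(T,\Delta)$ and has characteristic function $\exp(-|u|^p)$, with $1<p<2$. The point $\theta_0=0$ at which the regression changes sign is estimated with
$$\mathbf m_{\theta,h}=\Delta\,h(T)\,Y\,\mathbf 1\{T\le\theta\},\qquad \Theta=[-1,1].$$

Let $\mathcal H_n(R)=\mathcal H$ be the set of $C_0$-Lipschitz functions with values in $[1,C_0]$. Suppose that $h^0,\hat h_n\in\mathcal H$ and that $\hat h_n(0)\to h^0(0)$ in probability. Take $r_n=n^{(p-1)/(2p-1)}$ and $\alpha_n=r_n^2$, so that $\kappa<1$.

We have $\mu(\theta,h)=P\tilde{\mathbf m}_{\theta,h}\le-\theta^2/(4C_0)$. Integration by parts bounds suprema over $\mathcal H$ by a constant times those for $h\equiv1$. Apply Lévy's inequality and stability to the error part. Apply Theorem 2.14.1 of van der Vaart and Wellner (1996) to the bounded part, which is a VC class. This gives
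$$E\sup_{\Theta_n(t)\times\mathcal H}|\mathbb U_{n,k}|\le C\big\{(kt/n)^{1/p}+(r_n/n)^{1/2}(k/n)^{1/2}t^{3/2}\big\}.$$
Hence (R3) and (A3) hold. Since $\mu\le0$, so does (A2).

Integration by parts also gives $\mathbb M_n(\gamma/r_n,\hat h_n)=\hat h_n(0)\,\mathbb M_n(\gamma/r_n,1)+o_P(1)$ locally uniformly. The error part of $\mathbb M_n(\gamma/r_n,1)$ is distributed as a two-sided $p$-stable Lévy process $\mathbb L$, evaluated at the independent time
$$\frac{r_n}n\sum_i\Delta_i\big(\mathbf 1\{T_i\le\gamma/r_n\}-\mathbf 1\{T_i\le0\}\big).$$
This time converges in probability, locally uniformly, to $\gamma/(2h^0(0))$. So, in the Skorokhod topology on compact intervals,
$$\mathbb M_n(\gamma/r_n,\hat h_n)\Rightarrow\mathbb Z(\gamma)=h^0(0)(2h^0(0))^{-1/p}\,\mathbb L(\gamma)-\gamma^2/4.$$

By the strong law of large numbers, the upper semicontinuous version of $\mathbb Z$ attains its maximum. The maximizer $\gamma_0$ is unique. Indeed, for rational $u<v$, the difference between the suprema over $[v,\infty)$ and $(-\infty,u]$ is $\mathbb Z(v)-\mathbb Z(u)$ plus an independent variable, and so has no atom.

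Pass to an almost sure representation. Skorokhod convergence is uniform convergence after time changes that tend to the identity. Hence near-maximizers on any compact interval containing $\gamma_0$ in its interior converge to $\gamma_0$. With (A3), this gives (B1).

Theorem 3.5(i) now yields (5), with $h^*=h^\circ$, for every $m\to\infty$ with $m=o(n)$. The criterion has infinite variance and the limit process is not Gaussian, so this example lies outside the theorems of Lee (2012) and BEF.
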